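# Learning the Optimal Waiting Time with Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent repeatedly decides how long to wait for an event before giving up and paying a fixed penalty. Lattimore, György and Szepesvári studied this game for independent and identically distributed (i.i.d.) arrival times. They bounded the regret after $n$ rounds by $O(\log(n)\sqrt n)$ when every arrival time is revealed, and by $O(\log^{3/2}(n)\sqrt n)$ when it is revealed only if the agent is still waiting. Their lower bound is $\Omega(\sqrt n)$. We close both gaps and remove the i.i.d. assumption: our main algorithm uses only censored observations and has regret $O(\sqrt n)$ for an arbitrary, unbounded sequence of arrival times. For i.i.d. arrivals with full information, we also show that Follow-the-Leader attains the minimax rate, and we prove its conjectured logarithmic regret for exponential arrivals.

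## 1 Introduction

A student stands at a bus stop every morning and must choose when to give up and walk. The ride takes time $\beta$ and the walk takes time $\omega>\beta$. On day $t$ the student is prepared to wait for time $Y_t$, and the bus turns up at time $X_t\in[0,\infty]$. The journey then lasts $\ell_t(Y_t)$, where

$$
\ell_t(y)\doteq\begin{cases}X_t+\beta,&\text{if }X_t\le y;\\ y+\omega,&\text{otherwise.}\end{cases}
$$

The regret relative to a fixed waiting time $y\in[0,\infty]$ is

$$
R_n(y)\doteq\sum_{t=1}^n\big(\ell_t(Y_t)-\ell_t(y)\big).
$$

In the *full information setting*, $X_t$ is revealed at the end of day $t$. In the *partial information setting*, the student sees only $Z_t\doteq\min\{X_t,Y_t\}$ and $\delta_t\doteq\mathbb 1\{X_t\le Y_t\}$.

This formulation is due to Lattimore, György and Szepesvári [11], who take the arrival times to be i.i.d. and compare with a waiting time $y^*$ of least expected loss. Their main result (Theorem 8) is that under partial information an optimistic algorithm achieves

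$$
\mathbb E[R_n(y^*)]\le(\omega-\beta)\big(42+7\log^{3/2}(n)\sqrt n\big).
$$

We are not aware of a later improvement to this rate.

The full information problem is also known as rent-to-buy or ski rental. Krishnan, Long and Vitter [9] obtain an excess loss of $O(\sqrt{\log(t)/t})$ in round $t$ for bounded distributions, and more recent work on learning the decision from samples includes [4, 6].

For partial information and arbitrary sequences, algorithms for feedback graphs [2] can be run on a grid of waiting times. The closest such result is that of Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [5] on reserve prices. There, as here, the loss is Lipschitz in one direction and an action reveals the losses on one side of it. Both approaches give $\sqrt n$ regret only up to logarithmic factors. So does the recent work of Wang [14] on a related stochastic stopping problem with censored feedback.

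**Summary of Results.** The table lists the regret in units of $\omega-\beta$.

| Information | Arrival times | Bound in [11] | This paper |
|---|---|---|---|
| partial | arbitrary | not considered | $\Theta(\sqrt n)$, Theorem 4 |
| partial | i.i.d. | $O(\log^{3/2}(n)\sqrt n)$ | $\Theta(\sqrt n)$, Theorem 4 |
| full | i.i.d. | $O(\log(n)\sqrt n)$ | at most $8\sqrt n$, Theorem 1 |
| full | exponential, mean below $\omega-\beta$ | $O(\log^2n)$ | $\Theta(\log n)$, Theorem 2 |

The last two rows concern Follow-the-Leader (FTL) and are proved in Section 3. The main result is Theorem 4 in Section 4, which matches the lower bound of [11] up to a universal constant.

Three logarithmic costs have to be avoided in proving it. They come from the number of grid points, the variance of importance-weighted estimates, and the length of the interval of relevant waiting times. We deal with the first two by regularising at every dyadic scale and waiting slightly longer than the regularised leader recommends. We deal with the third by overestimating the cost of long waits.

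**Notation.** Subtracting $\beta$ from every loss and measuring time in units of $\omega-\beta$ divides the regret by $\omega-\beta$. In all lemmas, algorithms and proofs we therefore take $\beta=0$ and $\omega=1$, so that

$$
\ell_t(y)=\min\{X_t,y\}+\mathbb 1\{X_t>y\}.
$$

Theorems are stated in the original units. We write $\log$ for the natural logarithm and $a_+\doteq\max\{a,0\}$. For a distribution $p$ on a finite set of waiting times, $\langle p,f\rangle$ is the mean of $f$ under $p$, and $\bar p(u)\doteq p(\{y:y\ge u\})$ is the tail of $p$.

## 2 Structure of the Waiting Problem

Let $X$ take values in $[0,\infty]$ and put $S(u)\doteq\mathbb P\{X>u\}$. The expected loss of waiting time $y$ is

$$
\ell(y)=\int_0^yS(u)\,du+S(y).\tag{1}
$$

This function has a minimiser $y^*\in[0,\infty]$ [11, Theorem 1]. Lemma 1 of [11] shows that $S$ decays exponentially before $y^*$. We use the following version of that observation.

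**Lemma 1.** *Let $y^*$ minimise (1) and let $0\le y<\infty$.*

1. *If $y\le y^*$, then $\ell(y)-\ell(y^*)\le S(y)\le e^{1-y}$.*
2. *If $y\ge y^*$, then $\ell(y)-\ell(y^*)\le\int_{y^*}^yS(u)\,du\le(y-y^*)e^{-y^*}$.*

*Proof.* For finite $y\le y^*$ define $T(y)\doteq\int_y^{y^*}S(u)\,du+S(y^*)\ge0$. Then

$$
S(y)-T(y)=\ell(y)-\ell(y^*)\ge0,
$$

which gives the first inequality of Part 1. It also gives $T(0)\le1$ and $T'=-S\le-T$ almost everywhere, so $T(y)\le e^{-y}$. If $1\le y\le y^*$, then

$$
S(y)\le\int_{y-1}^yS(u)\,du\le T(y-1)\le e^{1-y},
$$

and for $y<1$ this bound on $S(y)$ is trivial. Part 2 follows from (1), the monotonicity of $S$, and $S(y^*)=T(y^*)\le e^{-y^*}$. □

## 3 Full Information Setting

In this section the arrival times are i.i.d. copies of $X$. Let $S_t(u)\doteq\frac1t\sum_{s\le t}\mathbb 1\{X_s>u\}$, and let $\hat\ell_t$ be the function (1) with $S_t$ in place of $S$. FTL plays $Y_1=0$ and takes $Y_{t+1}$ to be the smallest minimiser of $\hat\ell_t$. This is either zero or one of the finite observations.

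The analysis in [11] uses a single bound on $|S-S_t|$ throughout an interval of length $O(\log t)$. The logarithm disappears once we use the fact that FTL waits late only where $S_t$ is small.

**Theorem 1 (FTL Regret).** *For every arrival distribution, FTL satisfies $\mathbb E[R_n(y^*)]\le8(\omega-\beta)\sqrt n$.*

*Proof.* Fix $t\ge1$ and write $Y\doteq Y_{t+1}$ and $\phi(u)\doteq\min\{1,e^{1-u}\}$. If $u<Y$, then Lemma 1 applied to the empirical distribution gives $S_t(u)\le\phi(u)$. Also $S_t(u)\ge1/t$, since otherwise $S_t(u)=0$ and $u$ would be a smaller minimiser. Hence $Y\le1+\log t$. Since $\mathbb E[\hat\ell_t(Y)]\le\mathbb E[\hat\ell_t(y^*)]=\ell(y^*)$,

$$
\begin{aligned}
\mathbb E[\ell(Y)]-\ell(y^*)&\le\mathbb E[\ell(Y)-\hat\ell_t(Y)]\\
&\le\mathbb E\|S-S_t\|_\infty+\int_0^{1+\log t}\mathbb E\big[(S(u)-S_t(u))_+\mathbb 1\{S_t(u)\le\phi(u)\}\big]\,du.
\end{aligned}
$$

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [13] states that $\mathbb P\{\|S-S_t\|_\infty>z\}\le2e^{-2tz^2}$. Integration gives $\mathbb E\|S-S_t\|_\infty^2\le(1+\log2)/(2t)$, so the first term is at most $1/\sqrt t$.

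For the second term, note that if $0\le b<a$ and $b\le\phi$, then $b\le\sqrt{a\phi}$ and

$$
a-b=\frac{(a-b)^2}a+\frac ba(a-b)\le\frac{(a-b)^2}a+\sqrt{\frac\phi a}\,(a-b).
$$

Take $a=S(u)$ and $b=S_t(u)$. Since $\mathbb E[b]=a$, we have $\mathbb E(a-b)^2\le a/t$ and $\mathbb E(a-b)_+=\frac12\mathbb E|a-b|\le\frac12\sqrt{a/t}$. The integrand is therefore at most $1/t+\frac12\sqrt{\phi(u)/t}$. Using $\int_0^\infty\sqrt{\phi(u)}\,du=3$ and $1+\log t\le2\sqrt{t/e}$, we obtain

$$
\mathbb E[\ell(Y_{t+1})]-\ell(y^*)\le\frac5{2\sqrt t}+\frac{1+\log t}t\le\frac{15}{4\sqrt t}.
$$

The first round contributes at most 1. Thus $\mathbb E[R_n(y^*)]\le1+\frac{15}2\sqrt{n-1}\le8\sqrt n$, where the last step is Cauchy–Schwarz. □

For exponential arrivals, Theorem 5 of [11] gives an $O(\log^2n)$ bound. Its authors suggested from experiments that the true order is $\log n$ and left the proof open.

**Theorem 2.** *Let $X$ be exponential with rate $\lambda$, and suppose that $\theta\doteq\lambda(\omega-\beta)>1$. Then FTL satisfies*

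$$
\sum_{t=1}^n\frac1t\;\le\;\frac{\mathbb E[R_n(y^*)]}{\omega-\beta-1/\lambda}\;\le\;\frac1{(1-\theta e^{1-\theta})^2}\sum_{t=1}^n\frac1t.
$$

*Proof.* In normalised units the rate is $\theta$, and (1) gives $y^*=\infty$ and $\ell(y)-\ell(y^*)=(1-1/\theta)e^{-\theta y}$. Fix $t\ge0$, let $X_{(1)}<\dots<X_{(t)}$ be the ordered observations, and put $X_{(0)}\doteq0$. By memorylessness, the variables $\xi_k\doteq\theta(t-k+1)(X_{(k)}-X_{(k-1)})$ are independent standard exponentials. Consequently, for $0\le j\le t$,

$$
\mathbb E\big[e^{-\theta X_{(t-j)}}\big]=\prod_{k=1}^{t-j}\frac{t-k+1}{t-k+2}=\frac{j+1}{t+1}.
$$

We have $t\big(\hat\ell_t(X_{(k)})-\hat\ell_t(X_{(k-1)})\big)=\xi_k/\theta-1$. Hence $Y_{t+1}=X_{(t-j)}$ implies $\sum_{k=t-j+1}^t\xi_k\ge\theta j$. The latter event is independent of $X_{(t-j)}$, and by Chernoff's bound it has probability at most $(\theta e^{1-\theta})^j$. Together with $Y_{t+1}\le X_{(t)}$, this yields

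$$
\frac1{t+1}\le\mathbb E\big[e^{-\theta Y_{t+1}}\big]\le\sum_{j\ge0}\frac{j+1}{t+1}(\theta e^{1-\theta})^j=\frac1{(t+1)(1-\theta e^{1-\theta})^2}.
$$

Summing over $t=0,\dots,n-1$ completes the proof. □

### 3.1 Lower Bound

The following known result shows that Theorem 1 has the optimal order. It also applies when the learner has less information or the arrival times are less restricted.

**Theorem 3 ([11, Theorem 6]).** *For some universal $c>0$, every full information algorithm and every $n$ admit an arrival distribution on $[0,\infty]$ under which $\mathbb E[R_n(y^*)]\ge c(\omega-\beta)\sqrt n$.*

## 4 Partial Information

From now on only $(Z_t,\delta_t)$ is observed, and the arrival times are arbitrary. The value $X_t$ may depend on everything that happened before round $t$, but not on the fresh randomness used to draw $Y_t$.

Our algorithm is a form of Follow-the-Regularised-Leader. It applies the square-root regulariser, which removes the logarithm in finite-armed bandits [3], at every dyadic scale. Hierarchies of learners for Lipschitz and one-sided Lipschitz losses appear in [5, 8], and a two-level regulariser for feedback graphs appears in [7].

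**The grid.** Let $n\ge2$ and set

$$
H\doteq\tfrac12\log n,\qquad m\doteq\lceil\log_2\sqrt n\rceil,\qquad K\doteq2^m,\qquad\rho(u)\doteq\tfrac18e^{-u/8}.
$$

Choose $0=y_0<y_1<\dots<y_K=H$ so that $\rho$ has the same integral over each *cell* $(y_{i-1},y_i]$. Since $\int_0^H\rho\le1$, this integral is at most $1/K$. Let $A\doteq\{y_0,\dots,y_K\}$ and let $\mathcal P$ be the set of distributions on $A$. For $0\le k\le m$, let $\mathcal B_k$ be the partition of $\{y_1,\dots,y_K\}$ into $2^k$ *blocks*, each consisting of $2^{m-k}$ consecutive points.

**The regulariser.** For $p\in\mathcal P$ define

$$
\Psi(p)\doteq-\sum_{k=0}^m\frac2{\eta_k}\sum_{v\in\mathcal B_k}\sqrt{p(v)},\qquad\eta_k\doteq\frac{2^{5k/8}}{32\sqrt n}.
$$

By Cauchy–Schwarz the inner sum is at most $2^{k/2}$. Since $\sum_{k\ge0}2^{-k/8}<12.05$,

$$
-772\sqrt n\le\Psi(p)\le0.\tag{2}
$$

Call $p$ *positive* if $p(y_i)>0$ for all $i\ge1$. At such a point $\Psi$ is differentiable, and its Bregman divergence is

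$$
D(p',p)=\sum_{k=0}^m\sum_{v\in\mathcal B_k}\frac{\big(\sqrt{p'(v)}-\sqrt{p(v)}\big)^2}{\eta_k\sqrt{p(v)}}.
$$

The blocks of $\mathcal B_m$ are singletons, so $\Psi$ plus any linear function has a unique minimiser on $\mathcal P$. This minimiser is positive, because the square root has infinite slope at zero.

**The sampling rule.** When the regularised leader is $p$, we draw the waiting time from the distribution with tail

$$
q(u)\doteq\max_{p'\in\mathcal P}\frac{\bar p'(u)}{1+D(p',p)/2},\qquad0\le u\le H.\tag{3}
$$

The function $q$ is non-increasing and constant on cells, with $q(0)=1$ and $0<\bar p\le q\le1$. It is therefore the tail of a distribution on $A$.

Choosing the sampling distribution to control the stability term follows the principle of exploration by optimisation [10, 12]. The ratio in (3) also resembles inverse-gap weighting [1] and the exploration scores of [14]. Its purpose here is to make the benefit of catching the bus pay for the instability caused by observing it. What remains is an integral over the time spent waiting, which can be bounded even though the learning rates $\eta_k$ grow geometrically.

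**The estimator.** With $\varepsilon(u)\doteq e^{7u/8}/\sqrt n$, which is at most 1 on $[0,H]$, define

$$
\tilde\ell_t(y)\doteq\int_0^{\min\{y,Z_t\}}\frac{1+\varepsilon(u)}{q_t(u)}\,du-\frac{\delta_t\mathbb 1\{y\ge Z_t\}}{q_t(Z_t)},\qquad y\in A,\tag{4}
$$

where $q_t$ is the tail used in round $t$. The bias $\varepsilon$ discourages long waits. By Lemma 1 it costs the best waiting time very little.

> **Algorithm 1** Multi-Scale Waiting
>
> **Input:** $n\ge2$. For $t=1,\dots,n$:
>
> 1. Let $p_t$ minimise $F_t(p)\doteq\Psi(p)+\sum_{s<t}\langle p,\tilde\ell_s\rangle$ over $\mathcal P$.
> 2. Compute $q_t$ from $p_t$ by (3).
> 3. Draw $Y_t\in A$ from the distribution with tail $q_t$, and observe $Z_t,\delta_t$.
> 4. Compute $\tilde\ell_t$ by (4).

Each round requires one convex minimisation and $K$ quasi-concave maximisations, each in $K+1=O(\sqrt n)$ variables.

**Theorem 4.** *For arbitrary arrival times in $[0,\infty]$, Algorithm 1 satisfies*

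$$
\sup_{y\in[0,\infty]}\mathbb E[R_n(y)]\le1800\,(\omega-\beta)\sqrt n.
$$

*If the sequence $(X_t)_t$ is independent of the algorithm's randomisation, as when it is deterministic or i.i.d., then the same bound holds for $\mathbb E[\sup_yR_n(y)]$.*

The proof uses three lemmas, in which a positive $p\in\mathcal P$ is fixed.

For $u\in(0,H]$, the set $\{y\in A:y\ge u\}$ consists of the last $N$ grid points for some $1\le N\le K$. Starting at the right end, split it into blocks whose sizes are the powers of two in the binary expansion of $N$, in decreasing order. This uses at most one block from each $\mathcal B_k$. Let $\pi_k(u)$ be the $p$-mass of that block, or zero if there is none. Then $\bar p(u)=\sum_k\pi_k(u)$. Define

$$
V(u)\doteq\sum_{k=0}^m\eta_k\pi_k(u)^{3/2},\qquad M(u)\doteq\max_{0\le k\le m}\eta_k\sqrt{\pi_k(u)}.
$$

We omit the argument $u$ when it is clear. The first lemma bounds the change in a tail in terms of the divergence.

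**Lemma 2.** *Let $p'\in\mathcal P$ and $D\doteq D(p',p)$. At every $u\in(0,H]$,*

$$
-2\sqrt{VD}\le\bar p'-\bar p\le2\sqrt{VD}+MD.
$$

*Proof.* For each level $k$ that contributes a block $v$, let $d_k\doteq\sqrt{p'(v)}-\sqrt{p(v)}$. Summing over these levels,

$$
\bar p'-\bar p=2\sum_kd_k\sqrt{\pi_k}+\sum_kd_k^2\qquad\text{and}\qquad\sum_k\frac{d_k^2}{\eta_k\sqrt{\pi_k}}\le D.
$$

Cauchy–Schwarz gives $|\sum_kd_k\sqrt{\pi_k}|\le\sqrt{VD}$, and the definition of $M$ gives $0\le\sum_kd_k^2\le MD$. □

At a single point, $V$ may be much larger than $1/\sqrt n$. The next lemma shows that the fine levels contribute little after integration.

**Lemma 3.** *For $0\le k\le m$ and every measurable $g\ge0$,*

$$
\int_0^H\frac{\pi_k^{3/4}}{\bar p^{1/2}}\,g\,du\le(3\cdot2^{-k})^{3/4}\left(\int_0^H\frac{g^4}{\rho^3}\,du\right)^{1/4}.
$$

*Proof.* Number the blocks of $\mathcal B_k$ from the right, and let $b_j$ be the total $p$-mass of the first $j$ of them, with $b_0=0$. Block $j$ is used only if $j2^{m-k}\le N<(j+1)2^{m-k}$. This confines $u$ to at most $2^{m-k}$ cells, over which $\rho$ has total integral at most $2^{-k}$. On these cells $\bar p\ge b_j$. Therefore

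$$
\int_0^H\frac{\pi_k}{\bar p^{2/3}}\,\rho\,du\le2^{-k}\sum_{j=1}^{2^k}\frac{b_j-b_{j-1}}{b_j^{2/3}}\le2^{-k}\int_0^1z^{-2/3}\,dz=3\cdot2^{-k}.
$$

The integrand in the statement equals $(\pi_k\bar p^{-2/3}\rho)^{3/4}(g^4\rho^{-3})^{1/4}$, so Hölder's inequality finishes the proof. □

We can now bound the combined cost of exploration and estimation in one round.

**Lemma 4.** *Fix $x\in[0,\infty]$ and let $Y$ have the tail $q$ given by (3). Put $Z\doteq\min\{x,Y\}$ and $\delta\doteq\mathbb 1\{x\le Y\}$, and form $\tilde\ell$ from $q,Z,\delta$ as in (4). Then*

$$
\mathbb E\Big[\max_{p'\in\mathcal P}\big\{Z-\delta-\langle p',\tilde\ell\rangle-D(p',p)\big\}\Big]\le\frac{960}{\sqrt n}.
$$

*Proof.* Define

$$
G(u)\doteq\max_{p'\in\mathcal P}\Big\{q(u)-(1+\varepsilon(u))\bar p'(u)-\tfrac12\rho(u)q(u)D(p',p)\Big\}.
$$

For any $p'$, writing $D$ for $D(p',p)$,

$$
\begin{aligned}
Z-\delta-\langle p',\tilde\ell\rangle-D
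&\overset{(a)}=\int_0^Z\Big(1-\frac{(1+\varepsilon)\bar p'}q\Big)du+\delta\Big(\frac{\bar p'(Z)}{q(Z)}-1\Big)-D\\
&\overset{(b)}\le\int_0^Z\Big(1-\frac{(1+\varepsilon)\bar p'}q\Big)du-\frac D2\\
&\overset{(c)}\le\int_0^Z\frac Gq\,du.
\end{aligned}
$$

Here (a) follows from (4), (b) from $\bar p'(Z)\le q(Z)(1+D/2)$, which holds by (3), and (c) from $\int_0^Z\rho\le1$ and the definition of $G$. Since $\mathbb P\{Y\ge u\}=q(u)$, the expectation in the statement is at most

$$
\int_0^{\min\{x,H\}}G\,du.
$$

Split $(0,\min\{x,H\}]$ into the set $U$ on which $q\ge4M$ and the remaining set $U'$.

*The integral over $U$.* We use the inequality $2\sqrt{aD}-cD\le a/c$, valid for $a\ge0$ and $c>0$. Fix $u\in U$. If $p'$ attains the maximum in (3), then Lemma 2 and $M\le q/4$ give

$$
q-\bar p=\bar p'-\bar p-\frac{qD}2\le2\sqrt{VD}-\frac{qD}4\le\frac{4V}q.\tag{5}
$$

For an arbitrary $p'$ we then have

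$$
\begin{aligned}
q-(1+\varepsilon)\bar p'-\frac{\rho qD}2
&=(q-\bar p)+(1+\varepsilon)(\bar p-\bar p')-\frac{\rho qD}2-\varepsilon\bar p\\
&\overset{(a)}\le\frac{4V}q+4\sqrt{VD}-\frac{\rho qD}2-\varepsilon\bar p\\
&\le\frac{4V}q+\frac{8V}{\rho q}-\varepsilon\bar p
\;\overset{(b)}\le\;\frac{9V}{\rho\bar p}-\varepsilon\bar p.
\end{aligned}
$$

Step (a) uses (5), Lemma 2 and $\varepsilon\le1$. Step (b) uses $\rho\le1/8$ and $q\ge\bar p$. The last expression therefore bounds $G$ on $U$.

Let $W\doteq\int_U\bar p(u)e^{7u/8}\,du$, so that $\int_U\varepsilon\bar p\,du=W/\sqrt n$. Apply Lemma 3 with $g=\bar p^{1/4}\rho^{-1}\mathbb 1_U$, for which $\int g^4\rho^{-3}\,du=8^7W$. Since $\pi_k^{3/2}\le\pi_k^{3/4}\bar p^{3/4}$,

$$
\begin{aligned}
\int_U\frac{9V}{\rho\bar p}\,du
&\le9\sum_{k=0}^m\eta_k(3\cdot2^{-k})^{3/4}(8^7W)^{1/4}\\
&=\frac{9\cdot3^{3/4}\cdot2^{1/4}\,W^{1/4}}{\sqrt n}\sum_{k=0}^m2^{-k/8}\le\frac{300\,W^{1/4}}{\sqrt n}.
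\end{aligned}
$$

Subtracting the bias term and maximising over $W\ge0$ gives

$$
\int_UG\,du\le\frac{300\,W^{1/4}-W}{\sqrt n}\le\frac{3\cdot75^{4/3}}{\sqrt n}\le\frac{950}{\sqrt n}.\tag{6}
$$

*The integral over $U'$.* At each $u\in U'$ there is a level $k$ with $q<4\eta_k\sqrt{\pi_k}$. Hence

$$
G\le q=\frac{q^{3/2}}{q^{1/2}}\le\sum_{k=0}^m(4\eta_k)^{3/2}\frac{\pi_k^{3/4}}{\bar p^{1/2}}.
$$

Apply Lemma 3 with $g=1$. We have $\int_0^H\rho^{-3}\,du\le8^4n^{3/16}/3$ and $(4\eta_k)^{3/2}=8^{-3/2}n^{-3/4}2^{15k/16}$. Also $\sum_{k\le m}2^{3k/16}\le10n^{3/32}$, because $2^m\le2\sqrt n$. Thus

$$
\int_{U'}G\,du\le\sqrt{\tfrac38}\;n^{-45/64}\sum_{k=0}^m2^{3k/16}\le10\,n^{-39/64}\le\frac{10}{\sqrt n}.\tag{7}
$$

Adding (6) and (7) proves the lemma. □

*Proof (of Theorem 4).* Let $S(u)\doteq\frac1n\sum_{t=1}^n\mathbb P\{X_t>u\}$, with probabilities taken under the interaction between the algorithm and the arrival process. This is the survival function of a distribution on $[0,\infty]$, and its loss (1) is $\ell(y)=\frac1n\sum_t\mathbb E[\ell_t(y)]$. Let $y^*$ minimise $\ell$. Then $y^*$ maximises $\mathbb E[R_n(y)]$, and Lemma 1 applies to it. Let $\hat y$ be the smallest point of $A$ with $\hat y\ge\min\{y^*,H\}$.

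We first bound the regret relative to $\hat y$. First-order optimality of $p_t$ gives $F_t(p_{t+1})\ge F_t(p_t)+D(p_{t+1},p_t)$, and so

$$
\langle p_{t+1},\tilde\ell_t\rangle+D(p_{t+1},p_t)\le F_{t+1}(p_{t+1})-F_t(p_t).
$$

Sum over $t$, bound $F_{n+1}(p_{n+1})$ by the value of $F_{n+1}$ at the point mass on $\hat y$, and use (2):

$$
\sum_{t=1}^n\Big(\langle p_{t+1},\tilde\ell_t\rangle+D(p_{t+1},p_t)\Big)\le\sum_{t=1}^n\tilde\ell_t(\hat y)+772\sqrt n.
$$

Now $\ell_t(Y_t)-1=Z_t-\delta_t$. Conditionally on the past and on $X_t$, the distribution $p_t$ is fixed and $Y_t$ has tail $q_t$, so Lemma 4 applies. The maximum in that lemma is inside the expectation and thus covers $p'=p_{t+1}$. Therefore

$$
\mathbb E\sum_{t=1}^n\big(\ell_t(Y_t)-1-\tilde\ell_t(\hat y)\big)\le(960+772)\sqrt n.
$$

Under the same conditioning, the expectation of $\tilde\ell_t(\hat y)$ is

$$
\int_0^{\min\{\hat y,X_t\}}(1+\varepsilon)\,du-\mathbb 1\{X_t\le\hat y\}=\ell_t(\hat y)-1+\int_0^{\min\{\hat y,X_t\}}\varepsilon\,du.
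$$

Combining the last two displays,

$$
\mathbb E[R_n(y^*)]\le1732\sqrt n+n\left(\ell(\hat y)-\ell(y^*)+\int_0^{\hat y}\varepsilon S\,du\right).\tag{8}
$$

It remains to bound the term in parentheses. By Part 1 of Lemma 1,

$$
\int_0^{\min\{y^*,H\}}\varepsilon S\,du\le\frac1{\sqrt n}\int_0^\infty e^{1-u/8}\,du\le\frac{22}{\sqrt n}.
$$

If $y^*\ge H$, then $\hat y=H$, and Part 1 also gives $\ell(\hat y)-\ell(y^*)\le e/\sqrt n$.

If $y^*<H$, then the choice of grid gives

$$
e^{-y^*/8}-e^{-\hat y/8}=\int_{y^*}^{\hat y}\rho\,du\le\frac1K\le\frac1{\sqrt n}\le e^{-\hat y/8}.
$$

Hence $\rho(\hat y)\ge e^{-y^*/8}/16$ and $\hat y-y^*\le1/(K\rho(\hat y))\le16e^{y^*/8}/\sqrt n$. By Part 2 of Lemma 1 and $\varepsilon\le1$, each of $\ell(\hat y)-\ell(y^*)$ and $\int_{y^*}^{\hat y}\varepsilon S\,du$ is at most $16/\sqrt n$.

In both cases the term in parentheses in (8) is at most $54/\sqrt n$, so $\mathbb E[R_n(y^*)]\le1786\sqrt n$. This proves the first claim.

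For the second claim, condition on the whole arrival sequence. The best waiting time in hindsight is then deterministic, and the first claim applies to it. □

Theorems 3 and 4 together determine the minimax rate.

**Corollary 1.** *The minimax expected regret is $\Theta((\omega-\beta)\sqrt n)$, with full or partial information, and with i.i.d. or arbitrary arrival times.*

**Remark.** The horizon need not be known. Restart Algorithm 1 with horizons $2,4,8,\dots$. For the analysis, complete the last run with arrivals $X_t=0$, which add no regret. Summing Theorem 4 over the runs increases the constant by a factor of at most 5.

## 5 Conclusions

Censoring and the loss of the i.i.d. assumption together change the minimax regret of the waiting problem by at most a constant factor. We have not optimised the constant in Theorem 4. For i.i.d. arrivals and horizons of practical size, the explicit bound of [11] is numerically smaller, so the improvement lies in the rate and in the generality.

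It would be useful to have a smaller constant and a cheaper update. We also leave open whether $\mathbb E[\sup_yR_n(y)]$ can be kept of order $\sqrt n$ when the arrivals react to past actions. In that case Theorem 4 controls only $\sup_y\mathbb E[R_n(y)]$.
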